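# Exponential Contamination in Triple-Differences Event Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Triple-differences regressions are often run in dynamic form, with a coefficient for each lead and lag of treatment. Strezhnev (2023) expressed the static coefficient as an average of 2x2x2 comparisons and left open how contaminated the dynamic coefficients are. This paper shows that, in balanced panels with staggered adoption, they can amplify effect heterogeneity exponentially. In a design with two adoption dates, the absolute weights that the lag-$\ell$ coefficient places on treatment effects sum to $2^{\ell+2}-3$. Effects that all lie between 0.99 and 1 then give an expected estimate below $-19$ at lag ten. The base 2 is sharp: with $P$ coefficients, the sum is at most $2^P$ times a polynomial in the panel dimensions. For each fixed adoption schedule, the roots of one polynomial give the exact order of amplification in the regression with all lags and no leads. The order is bounded, linear, quadratic or exponential, and no estimator has worst-case bias of smaller order. With leads and binned endpoints, counting these roots shows how much binning is needed. In gravity models, accession to a single club has polynomial amplification, while the merger of two trade agreements can have exponential amplification.

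## 1 Introduction

Triple-differences designs are used to study policies that reach different industries in different states at different dates. The standard regression has state-industry, state-year and industry-year fixed effects. The gravity model of trade has the same structure, with exporters and importers in place of states and industries. Researchers who want to know how an effect evolves replace the treatment indicator with indicators for time since adoption and plot the coefficients.

Strezhnev (2023) showed that the static coefficient averages 2x2x2 triple-differences. When adoption is staggered across both groupings, many of these use treated observations as placebos. The first direction for future work in that paper is to determine the extent of the corresponding contamination in the dynamic regression. One might hope that the dynamic coefficients are also moderate combinations of 2x2x2 terms, so that nearly homogeneous effects give nearly correct estimates.

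This paper shows that no such extension is possible and determines by how much it fails. Suppose a policy begins in the pilot industries of the pilot states. A year later it extends to all industries in those states and to the pilot industries everywhere. Its effect is 0.99 for the first adopters and 1 for the others, and it never changes over time. The expected coefficient on lag $\ell$ is then

$$1-0.01\,(2^{\ell+1}-1).$$

This is negative at lag six and equals $-19.47$ at lag ten. The identifying assumption holds, the panel is balanced, and the regression fits the mean outcomes exactly.

The explanation is that the regression solves a linear recurrence. A difference-in-differences involves two adoption dates, and the nonzero characteristic roots of its recurrence lie on the unit circle. A triple-difference involves four dates, and its recurrence can be explosive. The results below identify the largest possible growth rate and the growth rate of each adoption schedule. They also show that a window restricted to event times reached by every cohort always has polynomial amplification.

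This paper builds on Sun and Abraham (2021), who derived the contamination weights of two-way fixed effects event studies. Hsieh (2026) derived the analogous weights and their adding-up properties for triple-differences with a never-eligible stratum. Ortiz-Villavicencio and Sant'Anna (2025) developed robust estimators for that setting. The exponential growth found here cannot occur with such a stratum, and to my knowledge it has not been noted before. Borusyak, Jaravel and Spiess (2024) showed that two-way event studies without never-treated units leave a linear trend unidentified and obtain long-run effects by extrapolation. Schmidheiny and Siegloch (2023) studied identification through binning, and I use their distributed-lag parametrization. Counting roots on each side of the unit circle is an idea taken from the analysis of linear rational expectations models (Blanchard and Kahn, 1980).

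Section 2 defines amplification. Section 3 presents the lower bounds, the upper bounds and the classification of schedules. Section 4 turns to gravity models, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2 Defining amplification in the triple-differences event study

There are units $s=1,\dots,S$, strata $r=1,\dots,R$ and periods $t=1,\dots,T$. A pair $(s,r)$ is called a *cell*. All expectations condition on the adoption dates.

**Assumption 1** *Balanced staggered adoption*

Every $Y_{srt}$ is observed. Cell $(s,r)$ is treated exactly when $t\ge G_{sr}$, where $G_{sr}\in\{2,\dots,T\}\cup\{\infty\}$.

**Assumption 2** *Additive untreated means and no anticipation*

$$\mathbb E[Y_{srt}]=\alpha_{sr}+\gamma_{st}+\delta_{rt}+\tau_{srt},\qquad \tau_{srt}=0\ \text{ for } t<G_{sr}.$$

Under Assumption 2, violations of parallel trends are constant across strata, as Strezhnev (2023) requires. The treatment effects $\tau_{srt}$ are otherwise unrestricted.

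For a path $\beta=(\beta_j)_{j\in\mathbb Z}$, let $X\beta$ be the array with entries $\beta_{t-G_{sr}}$, and with entries zero in never-treated cells. Given $K\ge1$ and $L\ge0$, a path is *admissible* for the window $[-K,L]$ if

$$\beta_{-1}=0,\qquad \beta_j=\beta_{-K}\ \ (j<-K),\qquad \beta_j=\beta_L\ \ (j>L).$$

The event-study regression fits

$$Y_{srt}=(X\beta)_{srt}+\alpha_{sr}+\gamma_{st}+\delta_{rt}+\text{error}$$

by OLS over admissible paths. It has $P=K+L$ free coefficients. The choice $K=1$, $L=0$ gives the static regression. A window is *identified* if $X\beta$ is a sum of fixed effects for no admissible $\beta$ other than zero.

**Definition 1** *Amplification*

For an identified window, write $\hat\beta_j=\sum_{s,r,t}w^j_{srt}Y_{srt}$ and define

$$A_j=\sum_{s,r}\ \sum_{t\ge G_{sr}}|w^j_{srt}|.$$

Suppose every effect lies within $\varepsilon$ of a common admissible path whose leads are zero. The largest possible bias of $\hat\beta_j$ is then exactly $\varepsilon A_j$. A convex average of effects has $A_j=1$, and an uncontaminated lead has $A_j=0$.

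A *block* $q$ consists of two units $s<s'$ and two strata $r<r'$. Its double difference in period $t$ is

$$\Delta_qY_t=Y_{srt}-Y_{s'rt}-Y_{sr't}+Y_{s'r't}.$$

**Definition 2** *Block polynomials and the timing polynomial*

With the convention $z^\infty=0$, a block is *informative* if

$$z^{G_{sr}}-z^{G_{s'r}}-z^{G_{sr'}}+z^{G_{s'r'}}$$

is a nonzero polynomial. Let $g$ and $g+m$ be the smallest and largest exponents occurring in these polynomials after cancellation. Dividing by $z^g$ gives the *block polynomials* $p_q(z)$. The *timing polynomial* $\varphi$ is their greatest common divisor, scaled so that $\varphi(0)=1$.

Let $N$ be the number of informative blocks. No window is identified if $N=0$, so assume $N\ge1$. Put $H=T-g$. For $p(z)=\sum_ip_iz^i$, write $(p*\beta)_j=\sum_ip_i\beta_{j-i}$. Then

$$\Delta_q(X\beta)_t=(p_q*\beta)_{t-g}.$$

Only event times from $1-g-m$ to $H$ appear here, so take $K\le g+m-1$ and $L\le H$. The *lags-only* regression has $K=1$ and $L=H$. It is always identified, because a block with $p_q(0)\neq0$ gives a nonsingular triangular system.

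## 3 Bounding the dynamic triple-differences regression

The starting point is a block form of the regression. In the static case it reduces to the decomposition of Strezhnev (2023).

**Lemma 3.1** *Block decomposition*

Under Assumption 1, the OLS path minimizes

$$\sum_{q\text{ informative}}\ \min_{\mu_q}\ \sum_{t=1}^T\big(\Delta_qY_t-\mu_q-(p_q*\beta)_{t-g}\big)^2 .$$

Equivalently, it is the least squares fit to all the 2x2x2 triple-differences $\Delta_qY_t-\Delta_qY_{t'}$.

The regression must therefore undo a convolution with the $p_q$. To see how unstable this can be, split the units into nonempty early and late groups, and do the same for the strata. In a *phase-in design with delay $h$*, where $2\le h\le H+1$, the early-early cells adopt at $g$ and the mixed cells adopt at $g+1$. The late-late cells adopt at arbitrary dates no earlier than $g+h$, or never.

**Theorem 3.2** *Exponential lower bounds*

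Let Assumptions 1 and 2 hold.

(a) In a phase-in design with delay $h$, every identified window with $L=H$ has $A_H\ge2^h-1$. Specifically, let the effect be $\varepsilon$ in the early-early cells during the last $h$ periods, and zero elsewhere. Then the regression fits $\mathbb E[Y]$ exactly, all leads have mean zero, and

$$\mathbb E\hat\beta_{H-h+i}=\varepsilon(2^i-1),\qquad 0\le i\le h.$$

(b) If the late-late cells are never treated, the lags-only regression has $A_\ell=2^{\ell+2}-3$ for $0\le\ell\le H$, whatever the group sizes.

(c) Let $S=R=2$, $G_{11}=G_{22}=2$, $G_{12}=3$ and $G_{21}=\infty$. The window $[-2,T-3]$, which pools only the last two lags, is identified. An effect $\varepsilon$ in cell $(1,1)$ in period $T$ alone gives

$$\mathbb E\hat\beta_{-2}=2^{T-2}\varepsilon,\qquad \mathbb E\hat\beta_0=-2^{T-3}\varepsilon .$$

A 2x2x2 term contains eight observations. In part (a), any expansion of $\hat\beta_H$ into such terms therefore has absolute coefficients summing to at least $(2^h-1)/8$.

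Part (a) allows many distinct adoption dates. It also covers the fully dynamic regression that omits only lead $-1$. That regression is identified, for example, when the late-late cells adopt at $T$ or never and some late unit has one of each.

Part (c) shows that pre-trend and impact coefficients are also at risk. In that design, $(\Delta_qY_2-\Delta_qY_1)/2$ is unbiased for the first adopters' average impact effect under any heterogeneity. The regression's impact coefficient nevertheless places exponential weight on the last period.

The next theorem shows that these examples have the largest possible exponential rate, up to a polynomial in the panel dimensions. Let $N_\ell$ count the informative blocks whose lowest-degree term has degree at most $H-\ell$. These are the blocks observed long enough to reach lag $\ell$.

**Theorem 3.3** *Upper bounds for all designs*

Let Assumption 1 hold.

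(a) For every identified window and every $j$,

$$A_j\le\min\big\{\sqrt{2SRT}\;P^2\,2^P,\ \ 2P\,4^P\big\}.$$

If some stratum is never treated, then also $A_j\le\sqrt{8SRT}\,P^2$.

(b) In the lags-only regression,

$$A_\ell\le10\cdot2^\ell\sqrt{TN/N_\ell}.$$

With uncorrelated errors of variance $\sigma^2$,

$$\operatorname{Var}(\hat\beta_\ell)\le\frac{\sigma^2SR}{N_\ell}\,V_\ell,\qquad V_\ell=\frac{4^{\ell+1}-1}{3}+(2^{\ell+1}-1)^2 .$$

The variance bound is attained by the design of Theorem 3.2(b) with $g=2$.

(c) If $K\le g-1$ and $L\le H-m$, the window is identified and $A_j\le CP^{7/2}T^{1/2}$ for an absolute constant $C$.

The condition in (c) holds whenever every adopting cohort is observed over the whole window. Observations outside the window are binned and stay in the sample.

To describe individual designs, call $S$, $R$ and the matrix $(G_{sr}-g)$ a *schedule*. The start date $g$ and the panel length $T$ may vary while the schedule stays fixed. The symbol $\asymp$ denotes equality up to positive factors bounded above and below in terms of the schedule alone. Write

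$$1/\varphi(z)=\sum_{j\ge0}\psi_jz^j,\qquad \Psi_\ell=\sum_{j=0}^\ell|\psi_j| .$$

Let $1/\rho$ be the smallest modulus of a root of $\varphi$, with $\rho=0$ if $\varphi=1$. Let $k$ be the largest multiplicity of a root of that modulus.

**Theorem 3.4** *Exact order for every schedule*

Under Assumptions 1 and 2, fix a schedule and consider the lags-only regression. Uniformly in $g$, $T$ and $0\le\ell\le H$,

$$A_\ell\asymp\Psi_\ell\asymp\begin{cases}1&\text{if }\rho<1,\\ (\ell+1)^k&\text{if }\rho=1,\\ (\ell+1)^{k-1}\rho^\ell&\text{if }\rho>1.\end{cases}$$

In all cases $\rho\le2$, and $k\le2$ when $\rho=1$. Moreover, over effects within $\varepsilon$ of a common path $\beta$, every estimator of $\beta_\ell$ has worst-case bias at least $\varepsilon\Psi_\ell/C$, where $C$ depends only on the schedule.

The last statement includes nonlinear estimators. If approximate homogeneity is all that is known about the effects, changing the estimator cannot remove the instability.

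All four orders occur. A block with exactly one ever-treated cell forces $\varphi=1$, so amplification is bounded. The timing polynomial $1-z$ gives linear amplification. Additive dates $G_{sr}=u_s+v_r$ make each block polynomial a product of two binomials, which gives quadratic amplification with any number of cohorts. With two units and two strata, the exponential case is the rule.

**Proposition 1** *Classification of two-by-two schedules*

Let $S=R=2$, with the single block informative. Take a cell that adopts first. Let $a\le b$ be the delays, possibly infinite, of the two cells sharing its unit or stratum. Let $c$ be the delay of the opposite cell. Then $\rho\le1$ if and only if one of the following holds:

- $a=0$, or $c\in\{0,a,b\}$;
- $c=a+b$, or $b=a+c$;
- $b=\infty$ and $c=2a$.

Once leads are estimated, the recurrence can also run backward, and roots outside the unit circle matter too. Let $n_<$, $n_0$ and $n_>$ count the roots of $\varphi$ inside, on and outside the circle, with multiplicity. Binning imposes $k_+=H-L$ restrictions on the longest lags and $k_-=g+m-1-K$ restrictions on the earliest leads.

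**Theorem 3.5** *Root counting for binned endpoints*

Under Assumptions 1 and 2, every schedule has constants $C$ and $\theta>1$ with the following properties.

(a) If $k_+<n_<$ and the window is identified, then $A_{L-1}+A_L\ge\theta^L/C$.

(b) If $k_-<n_>$ and the window is identified, then $A_{-K}+A_{1-K}\ge\theta^{K+L}/C$.

(c) Suppose $k_+\ge n_<$ and $k_-\ge n_>$, and at least one of these inequalities has slack $n_0$ or more. Then for $T\ge C$ the window is identified and $\max_jA_j\le CT^6$.

Identification is therefore not enough for stability. Each root inside the circle needs a restriction on the lags, and each root outside needs a restriction on the leads. In Theorem 3.2(c) the only root is $z=2$, so the single restriction was placed at the wrong end.

## 4 Application: Gravity Models and the Merger of Trade Agreements

In a gravity panel the units and strata are the same $S$ countries, and domestic flows are usually omitted. Strezhnev (2023) studies joint membership in the GATT/WTO. A pair is then treated once its second member joins, so $G_{sr}=\max(E_s,E_r)$, where $E_s$ is the entry date of country $s$. A trade agreement indicator has a different structure, because separate agreements can form and later merge. The following proposition compares stylized versions of the two cases.

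**Proposition 2** *Single clubs and merging agreements*

Let Assumptions 1 and 2 hold for all pairs $s\ne r$ among $S\ge4$ countries, and run the regression on those pairs.

(a) If $G_{sr}=\max(E_s,E_r)$, every identified window has $A_j\le S\sqrt{8T}\,P^2$.

(b) Let $S=4$. Countries 1 and 2 sign an agreement at $g$, countries 3 and 4 sign one at $g+1$, and all four form one bloc at $g+2\le T$. Let the effect be $1+\varepsilon$ between countries 1 and 2, and 1 for all other treated pairs. The lags-only regression is identified, and

$$\mathbb E\hat\beta_\ell=1+\varepsilon\,\frac{(-2)^{\ell+2}+3\ell+5}{9}.$$

**Table 1: Expected coefficients when every true effect is within 0.01 of 1**

| Lag | 0 | 2 | 4 | 6 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| Phase-in | 0.99 | 0.93 | 0.69 | −0.27 | −4.11 | −9.23 | −19.47 | −39.95 |
| Merging agreements | 1.01 | 1.03 | 1.09 | 1.31 | 2.17 | −1.24 | 5.59 | −8.06 |

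*Notes:* Exact values for the lags-only regression. The first row is the example in Section 1. The second is Proposition 2(b) with $\varepsilon=0.01$.

In both rows the true effects are constant over time. The first plot would suggest that the policy fades and then backfires, and the second that its effect cycles. Part (a) rules out exponential behavior for a single club observed without gaps. It does not cover the missing flows in the actual GATT/WTO data.

## 5 Discussion

The static triple-differences regression has bounded amplification in every balanced design, as Theorem 3.3(a) shows with $P=1$. Adding lags relaxes the assumption that effects are constant over time, but each added lag can double the sensitivity to differences across cells. Since the timing polynomial depends only on adoption dates, researchers can check for this before looking at outcomes.

The practical reach of the examples is limited in three ways. First, in the design of Theorem 3.2(b) no treated cell can be imputed from controls after period $g$, so the regression is extrapolating. Second, standard errors also grow exponentially in that design. They shrink as cells are added, however, while the bias does not. Third, an exact common root is a strong restriction on a schedule with many distinct blocks. Theorem 3.2(a) shows that large amplification does not require one, so the constants in Theorem 3.4 can be very large.

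The window in Theorem 3.3(c) avoids exponential amplification in every design. It does so by assuming that effects level off beyond the window, and that assumption needs its own defense.

Two questions remain open. If $S$ and $R$ may be exponentially large in $P$, the results place the worst-case base between 2 and 4 but do not determine it. Theorem 3.5 also leaves out the case in which the restrictions needed for roots on the unit circle are split between the two ends of the window.

## Appendix A: Proofs

Three observations are used throughout.

- To bound $A_j$ from above, it suffices to bound $|\hat\beta_j|$ for all arrays with $|Y_{srt}|\le1$.
- If the window is identified, $\beta$ is admissible and $X\beta-\tau$ is a sum of fixed effects, then $\mathbb E\hat\beta=\beta$. Hence $|\beta_j|\le A_j\max|\tau_{srt}|$.
- Admissible paths are parametrized by their increments $d_j=\beta_j-\beta_{j-1}$, which are free for $1-K\le j\le L$ and zero otherwise. Up to sign, each $\beta_j$ is a sum of at most $P$ increments. The first differences of the fitted series in block $q$ are $(p_q*d)_j$ for $2-g\le j\le H$.

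### A.1 Proof of Lemma 3.1

In a balanced panel, removing the fixed effects from $Z=Y-X\beta$ means demeaning in each of the three indices. Apply the identity $\sum_{s<s'}(x_s-x_{s'})^2=S\sum_s(x_s-\bar x)^2$ over units, over strata and then over periods. The residual sum of squares equals

$$\frac1{SR}\sum_q\min_{\mu_q}\sum_t(\Delta_qZ_t-\mu_q)^2=\frac1{SRT}\sum_q\sum_{t<t'}(\Delta_qZ_t-\Delta_qZ_{t'})^2. \tag{1}$$

The terms from uninformative blocks do not depend on $\beta$. ∎

Equation (1) also shows that an array is a sum of fixed effects exactly when all its double differences are constant over time.

### A.2 Proof of Theorem 3.2

(a) Let $\beta_j=0$ for $j\le H-h$, let $\beta_{H-h+i}=\varepsilon(2^i-1)$ for $0\le i\le h$, and keep $\beta$ constant after $H$. This path is admissible because $H-h\ge-1$. Late-late cells never pass event time $H-h$, so $X\beta$ vanishes on them. With $j=t-g$,

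$$(X\beta)_{srt}=\beta_{j-1}\big(1\{s\text{ early}\}+1\{r\text{ early}\}\big)+(\beta_j-2\beta_{j-1})\,1\{s,r\text{ early}\}.$$

The first term is a sum of fixed effects. The factor $\beta_j-2\beta_{j-1}$ equals $\varepsilon$ for $H-h<j\le H$ and zero earlier, so the second term is the stated $\tau$.

For the fully dynamic example following the theorem, $m=H$, and there are blocks with polynomials $\pm z^H$ and $\pm(1-2z)$. If $X\beta$ is a sum of fixed effects, the first block forces $d_j=0$ for $j\le0$. The second then forces the remaining increments to vanish.

(b) The informative blocks have one early and one late unit, and one early and one late stratum. Order the early groups first, so that each has $p_q=1-2z$. By Lemma 3.1, the regression fits the average block series $\bar\Delta_t$, which is the double difference of the four group means.

The fit is exact for $t\ge g$, and the intercept is the mean $\bar\Delta_{\rm pre}$ over $t<g$. Therefore

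$$\hat\beta_\ell=\sum_{j=0}^\ell2^{\ell-j}(\bar\Delta_{g+j}-\bar\Delta_{\rm pre}). \tag{2}$$

One group is treated at $j=0$ and three are treated afterward. Thus $A_\ell=2^\ell+3(2^\ell-1)$.

(c) Here $p_q=2-z$, $g=2$ and $H=T-2$, and binning sets $d_H=0$. The equations

$$2d_j-d_{j-1}=\Delta_qY_{j+2}-\Delta_qY_{j+1},\qquad 0\le j\le H,$$

have a unique solution by backward substitution. So the window is identified and the fit is exact. The right side has mean $\varepsilon$ at $j=H$ and mean zero otherwise. This gives $\mathbb E\hat d_j=-2^{H-1-j}\varepsilon$ for $-1\le j<H$. Finally, $\beta_0=d_0$ and $\beta_{-2}=-d_{-1}$. ∎

### A.3 Two auxiliary lemmas

Cancel terms in a nonzero block polynomial, and remove a sign and a power of $z$. The result has one of the forms

$$p=1-z^a-z^b+z^c\qquad\text{or}\qquad p=2-z^a-z^b,$$

with $a,b,c\in\{1,2,\dots\}\cup\{\infty\}$.

**Lemma A.1.** The coefficients of $1/p(z)=\sum_jx_jz^j$ satisfy $|x_j|\le2^j$. Every root of $p$ on the unit circle has multiplicity at most two.

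*Proof.* Set $x_j=0$ for $j<0$, including $j=-\infty$. In the first form, $x_0=1$ and $x_j=x_{j-a}+x_{j-b}-x_{j-c}$ for $j\ge1$. If all earlier values lie in $[u,v]$, then $x_j\in[2u-v,\,2v-u]$. So the smallest interval containing all values so far at most doubles in length at each step. It starts as $[0,1]$, which gives $|x_j|\le2^j$. In the second form, $x_0=1/2$ and $x_j=(x_{j-a}+x_{j-b})/2$, so $|x_j|\le1/2$.

Now write $p=\sum_ic_iz^{n_i}$ with nonzero $c_i$ and $n_1<n_2<\cdots$. Suppose $\zeta$ is a triple root with $|\zeta|=1$. Applying $z\,d/dz$ shows that $\sum_ic_i\zeta^{n_i}u(n_i)=0$ for every polynomial $u$ of degree at most two.

If $p$ has at most three terms, a choice of $u$ vanishing at all but one exponent gives a contradiction. If it has four, every $|c_i|=1$. The choice $u(x)=(x-n_3)(x-n_4)$ then gives $|u(n_1)|=|u(n_2)|$, which is false. ∎

**Lemma A.2.** Suppose $\beta_j=0$ for $j<0$, and $|(p_q*\beta)_j|\le\eta$ for all $q$ and all $j\le H$. Then $X\beta$ differs by fixed effects from an array $\tau$ that vanishes on untreated observations and has $\max|\tau_{srt}|\le C\eta$. The constant depends only on $S$ and $R$.

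*Proof.* Fix $t$ and consider the space of $S\times R$ matrices vanishing on the cells untreated at $t$. It contains $(X\beta)_{\cdot\cdot t}$. On this space, the linear map from a matrix to its double differences has a right inverse on its range. There are finitely many possible untreated sets, so these right inverses can be chosen with a common norm bound.

Hence the space contains a matrix $\tau_{\cdot\cdot t}$, with entries at most $C\eta$ in absolute value, that has the same double differences as $(X\beta)_{\cdot\cdot t}$. By (1), $X\beta-\tau$ is a sum of fixed effects. ∎

### A.4 Proof of Theorem 3.3

(a) Call a vector an *incidence vector* if it has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. A square matrix with such rows has determinant $0$ or $\pm1$, by the total unimodularity of directed graph incidence matrices. By multilinearity, a square matrix of order $i$ whose rows are sums of $v$ incidence vectors has determinant at most $v^i$ in absolute value.

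In increment coordinates, the regressor row of $\Delta_qY_t-\Delta_qY_{t-1}$ is

$$(d_{t-G_{sr}}-d_{t-G_{s'r}})+(d_{t-G_{s'r'}}-d_{t-G_{sr'}}),$$

a sum of two incidence vectors. Identification provides $P$ independent rows of this kind. They form an integer matrix $M$ with $|\det M|\ge1$, so the entries of $M^{-1}$ are at most $2^{P-1}$ in absolute value.

Solving this subsystem gives a linear estimator of $\beta_j$ that is unbiased in the regression model. It combines $P$ triple-differences, each of Euclidean norm $\sqrt8$, with coefficients at most $P2^{P-1}$ in absolute value. By the Gauss–Markov theorem,

$$\|w^j\|_2\le\sqrt8\,P^22^{P-1}.$$

The first bound follows from $A_j\le\sqrt{SRT}\,\|w^j\|_2$.

If a stratum is never treated, the rows from blocks containing it span all the rows. Each is a single incidence vector, so the factor $2^{P-1}$ can be replaced by 1.

For the bound free of $S$, $R$ and $T$, use Jacobi's (1841) formula. It states that a full-rank least squares solution is the average of the exact solutions of its nonsingular square subsystems, weighted by their squared determinants. Apply it to the regression of all triple-differences in Lemma 3.1. In $\beta$ coordinates each row is a sum of four incidence vectors. Each response is at most 8 in absolute value when $|Y|\le1$. Every subsystem therefore gives $|\beta_j|\le8P\,4^{P-1}$.

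(b) Write $\hat\beta_\ell=\sum_q\langle u_q,\Delta_qY\rangle$, where the $u_q$ are the OLS weights of the block regression in Lemma 3.1. They minimize $\sum_q\|u_q\|_2^2$ among weights that recover $\beta_\ell$ in that regression.

Consider a block counted by $N_\ell$. Write $p_q=\pm z^ip$ with $p$ as in Lemma A.1 and $i\le H-\ell$. This block alone recovers $\beta_\ell$ through

$$\pm\sum_{j=0}^\ell x_{\ell-j}\,(\Delta_qY_{g+i+j}-\Delta_qY_1).$$

By Lemma A.1 the squared norm of these weights is at most $V_\ell$. Averaging over the $N_\ell$ blocks shows that $\sum_q\|u_q\|_2^2\le V_\ell/N_\ell$. Since $V_\ell\le\frac{16}3\,4^\ell$,

$$A_\ell\le4\sum_q\|u_q\|_1\le4\sqrt{NTV_\ell/N_\ell}\le10\cdot2^\ell\sqrt{TN/N_\ell}.$$

By (1), the block regression's Gram matrix for $\beta$ is $SR$ times that of the original regression, once intercepts and fixed effects are removed. Hence $\operatorname{Var}(\hat\beta_\ell)=\sigma^2SR\sum_q\|u_q\|_2^2$. Equation (2) with $g=2$ gives equality in the bound.

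(c) Nazarov's (1993) inequality states that a trigonometric polynomial $p=\sum_ic_iz^{n_i}$ with $v$ terms satisfies

$$\sum_i|c_i|\le(C_0/|E|)^{v-1}\sup_E|p|.$$

Here $E$ is any subset of the unit circle with positive normalized measure $|E|$, and $C_0$ is absolute. So for a small absolute $c_0>0$ and every informative block, the set where $|p_q|<c_0P^{-3}$ has measure at most $1/(2P)$.

On the circle, $|\sum_jd_jz^j|^2\le P\|d\|_2^2$. At least half of the integral of this function therefore lies outside that set. Parseval's identity gives

$$\|p_q*d\|_2\ge c_0P^{-3}\|d\|_2/\sqrt2 .$$

Under the window condition, $p_q*d$ is supported in $[2-g,H]$. Each of its nonzero entries is thus a first difference of the fitted block series, which proves identification.

If $|Y|\le1$, the fitted series have total sum of squares at most $16NT$. Some block then has fitted norm at most $4\sqrt T$, and for that block $\|p_q*\hat d\|_2\le8\sqrt T$. Finally, $|\hat\beta_j|\le\sqrt P\,\|\hat d\|_2$. ∎

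### A.5 Proof of Theorem 3.4

From here on, $C$ depends only on the schedule and may change from line to line. Write $p_q=\varphi f_q$. The $f_q$ have no common root, so there are polynomials $e_q$ with $\sum_qe_qf_q=1$. Reparametrize by $\xi=\varphi*\beta$ on $0,\dots,H$, with $\xi_j=0$ for $j<0$. At indices up to $H$, we then have $\beta=\psi*\xi$ and $p_q*\beta=f_q*\xi$.

*Lower bounds.* Take $\xi_j=\operatorname{sign}\psi_{\ell-j}$ for $0\le j\le\ell$, and zero otherwise. Then $\beta_\ell=\Psi_\ell$, and every $p_q*\beta$ is bounded. Lemma A.2 gives effects $\tau$ with $|\tau|\le C$ that differ from $X\beta$ by fixed effects. Hence $\Psi_\ell\le CA_\ell$.

The effects $(\varepsilon/C)X\beta$ follow the path $(\varepsilon/C)\beta$ exactly. The effects $(\varepsilon/C)\tau$ lie within $\varepsilon$ of the zero path. With suitable fixed effects and the same errors, the two give the same distribution of $Y$. Any estimator thus has absolute bias at least $\varepsilon\Psi_\ell/(2C)$ under one of them.

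*Upper bound.* Let $|Y|\le1$. It suffices to show that $\hat\xi$ has bounded entries. Stack the block series as $y_{qj}=\Delta_qY_{g+j}$ for $1-g\le j\le H$, and set $(F\xi)_{qj}=(f_q*\xi)_j$. Regard a vector in $\mathbb R^N$ as a series that is constant in $j$. The regression fits $y$ by $\mu+F\xi$.

The identity $\xi=\sum_qe_q*(f_q*\xi)$ gives $\|\xi\|_2\le C\|F\xi\|_2$. So $F'F$ has bandwidth at most $m$ and spectrum in $[1/C,C]$. Following the approach of Demko, Moss and Smith (1984), expand

$$(F'F)^{-1}=C^{-1}\sum_{i\ge0}(I-F'F/C)^i .$$

The $i$th power has spectral norm at most $(1-C^{-2})^i$ and at most $2im+1$ nonzero entries per row. The inverse therefore has bounded absolute row sums. The same holds for the symmetric projection $Q=I-F(F'F)^{-1}F'$. Since $\hat\xi=(F'F)^{-1}F'(y-\hat\mu)$, it remains to bound $\hat\mu$.

The intercept minimizes $\|Q(y-\mu)\|_2$, so $\|Q\hat\mu\|_2^2\le\|y\|_2^2\le CT$. Let $\bar f=(f_q(1))_q$, which is nonzero. Write $\hat\mu=\lambda\bar f+\nu$ with $\nu\perp\bar f$.

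The series $x=Q\hat\mu$ differs from $\hat\mu$ by an element of the range of $F$. Convolutions commute, so at each of the $T-m$ indices $1-g+m\le j\le H$,

$$(f_{q'}*x_q-f_q*x_{q'})_j=\bar f_{q'}\nu_q-\bar f_q\nu_{q'} .$$

Squaring and summing over $q$, $q'$ and $j$ gives

$$2(T-m)|\bar f|^2|\nu|^2\le C\|x\|_2^2\le CT.$$

Since $T\ge m+2$, the vector $\nu$ is bounded.

Next let $v=Q\bar f=Q(\bar f-F\mathbf 1)$. The series $\bar f-F\mathbf 1$ is bounded and vanishes for $j\ge m$, so $\|v\|_1\le Cg$. At the $g-1$ indices $j<0$, $v$ equals $\bar f$, so $\|v\|_2^2\ge(g-1)|\bar f|^2$. The normal equation

$$\lambda=\langle v,y-\nu\rangle/\|v\|_2^2$$

now shows that $\lambda$ is bounded. Hence $\hat\xi$ is bounded and $|\hat\beta_\ell|\le C\Psi_\ell$.

*Rates.* The case $\varphi=1$ is immediate. Otherwise let $n=\deg\varphi$, and let $M$ be the companion matrix of the recurrence for $\psi$. Then $(\psi_j,\dots,\psi_{j-n+1})'=M^ju$ with $u=(1,0,\dots,0)'$.

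The vectors $u,Mu,\dots,M^{n-1}u$ form a basis, so $\|M^ju\|\asymp\|M^j\|$. The eigenvalues of $M$ are the reciprocals of the roots of $\varphi$, each with a single Jordan block. Thus $\|M^j\|\asymp(j+1)^{k-1}\rho^j$, and summing over $j\le\ell$ gives the stated orders. Since $\varphi$ divides every block polynomial, Lemma A.1 gives $\rho\le2$, and $k\le2$ when $\rho=1$. ∎

### A.6 Proof of Proposition 1

The roots of $\varphi$ are the nonzero roots of $p=1-z^a-z^b+z^c$. If $a=0$ or $c\in\{a,b\}$, then $p$ is a signed monomial or a difference of two monomials. The other listed cases give

$$2-z^a-z^b,\qquad(1-z^a)(1-z^b),\qquad(1-z^a)(1+z^c),\qquad1-z^a+z^{2a}.$$

None of these has a root with $0<|z|<1$.

Conversely, suppose $a\ge1$, $c\notin\{0,a,b\}$ and $\rho\le1$. Since $p(0)=1$ and the leading coefficient is a nonzero integer, the moduli of the roots have product at most 1. All roots therefore lie on the unit circle. As $p$ is real, reversing its coefficients gives $\pm p$.

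If $a=b<\infty$, the coefficient $-2$ must be in the middle, so $c=a+b$. Otherwise all nonzero coefficients are $\pm1$, and there are three cases.

- With four terms, the largest exponent is the sum of the other two positive exponents. So $c=a+b$ or $b=a+c$.
- With three terms, the middle coefficient is nonzero, which forces the end coefficients to agree. So $b=\infty$ and $c=2a$.
- With two terms, $c\ne b$ forces $a=b=\infty$. So $b=a+c$. ∎

### A.7 Proof of Theorem 3.5

Let $j_0=2-g-m$ and $J=[j_0,H]$. Admissible increments vanish at the first $k_-$ and the last $k_+$ indices of $J$. Choose $\theta>1$ so that every root of $\varphi$ off the unit circle has modulus below $1/\theta$ or above $\theta$. Let $\varphi_<$ and $\varphi_>$ be the real factors collecting the roots inside and outside the circle.

(a) A solution of $\varphi_<*d=0$ is determined by its values at the last $n_<$ indices of $J$. Because $k_+<n_<$, these indices include $L$. Set $d_L=1$ and set the other such values to zero. Then $d_j=0$ for $L<j\le H$, and $|d_j|\le C\theta^{j-L}$ for $j\le H$.

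Let $\beta$ be the admissible path with increments $d_j$ for $0\le j\le L$ and zero increments elsewhere. Up to index $H$, the first differences of $p_q*\beta$ vanish except at $0\le j<m$. There they are at most $C\theta^{-L}$ in absolute value. Lemma A.2 therefore gives effects of size at most $C\theta^{-L}$ with $\mathbb E\hat\beta=\beta$. Since $\beta_L-\beta_{L-1}=1$, the claim follows.

(b) A solution of $\varphi_>*d=0$ is determined by its values at the first $n_>$ indices of $J$. These include $j_0+k_-=1-K$. Set $d_{1-K}=1$ and set the other such values to zero. Then $|d_j|\le C\theta^{-(j+K)}$ for $j\ge j_0$.

Let $\beta^\circ$ have these increments for $j\ge j_0$, zero increments earlier, and $\beta^\circ_{-1}=0$. Every $p_q*\beta^\circ$ is constant over the sample, so $X\beta^\circ$ is a sum of fixed effects.

Let $\beta$ equal $\beta^\circ$ up to $L$ and stay constant afterward. This path is admissible. The effects $\tau=X(\beta-\beta^\circ)$ vanish on untreated observations and have size at most $C\theta^{-(K+L)}$. They give $\mathbb E\hat\beta=\beta$. Since $\beta_{1-K}-\beta_{-K}=1$, the claim follows.

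(c) Suppose $d$ is admissible and $|(p_q*d)_j|\le\eta$ for all $q$ and $2-g\le j\le H$. It suffices to show that, for large $T$,

$$\max_j|d_j|\le CT^4\eta. \tag{3}$$

Taking $\eta=0$ then gives identification. When $|Y|\le1$, the fitted series allow $\eta=C\sqrt T$, and summing increments gives $|\hat\beta_j|\le CT^6$.

Let $n=\deg\varphi$, $m'=m-n$ and $\xi=\varphi*d$. The identity $\sum_qe_qf_q=1$ gives $|\xi_j|\le C\eta$ for $2-g+C\le j\le H$.

The reversed polynomials $z^{m'}f_q(1/z)$ also have no common root, because some $f_q$ has degree $m'$. So there are polynomials $e'_q$ with

$$\sum_qe'_q(1/z)\,z^{-m'}f_q(z)=1.$$

This gives $|\xi_j|\le C\eta$ for $2-g-m'\le j\le H-C$. For large $T$ the two ranges cover $[j_0+n,H]$.

Factor $\varphi=\varphi_+\varphi_-$, where $\varphi_+$ contains the roots inside the circle and $\varphi_-$ contains those outside. Assign all roots on the circle to a side that has slack $n_0$. The factors are then coprime, and $\deg\varphi_\pm\le k_\pm$.

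Expand $1/\varphi_-$ in powers of $z$ and $1/\varphi_+$ in powers of $1/z$. One expansion has geometrically decaying coefficients. By Lemma A.1, the coefficients of the other grow at most linearly. Convolve both with the restriction of $\xi$ to $[j_0+n,H]$. The result $d^0$ satisfies $\varphi*d^0=\xi$ on that interval, and $|d^0_j|\le CT^2\eta$ on $J$.

It follows that $d=d^0+x^++x^-$ on $J$, where $\varphi_\pm*x^\pm=0$. Let $M_+$ be the maximum of $|x^+|$ over the last $\deg\varphi_+$ indices of $J$. Let $M_-$ be the maximum of $|x^-|$ over the first $\deg\varphi_-$ indices. An empty maximum is zero.

Running each recurrence away from its own end gives $|x^\pm_j|\le CTM_\pm$ on $J$. For a factor with no roots on the circle, the bound improves to $C\theta^{-T}M_\pm$ on the $n$ indices at the opposite end. Since $d$ vanishes on both sets of boundary indices,

$$M_+\le CT^2\eta+\kappa M_-,\qquad M_-\le CT^2\eta+\kappa'M_+,$$

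where $\kappa,\kappa'\le CT$ and $\kappa\kappa'\le CT\theta^{-T}$. For large $T$ we have $\kappa\kappa'\le1/2$, so $M_\pm\le CT^3\eta$. This proves (3). ∎

### A.8 Proof of Proposition 2

Without domestic flows, the observed blocks are those with four distinct countries. Let $x_{sr}$, $s\neq r$, be a symmetric array whose observed double differences all vanish. For distinct $s,a,b$, set

$$u_s=(x_{sa}+x_{sb}-x_{ab})/2.$$

Since $x_{sb}-x_{ab}=x_{sc}-x_{ac}$ for any fourth country $c$, this value does not depend on $a$ and $b$. Direct substitution gives $x_{sr}=u_s+u_r$. Applying this to first differences shows that a symmetric panel array with time-constant observed double differences is a sum of fixed effects.

(a) The array $X\beta$ is symmetric. Identification therefore implies that the adjacent-period rows of the observed blocks have rank $P$.

In any block, the country with the latest entry date has the same adoption date with both of its partners. These two terms cancel, so each row is a single incidence vector. The argument for Theorem 3.3(a) gives $\|w^j\|_2\le\sqrt8\,P^2$. There are fewer than $S^2T$ observations, and the bound follows.

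(b) Each observed block contrasts two of the three ways of pairing the four countries. Its polynomial is zero or

$$\pm(1+z-2z^2)=\pm(1-z)(1+2z),$$

so the lags-only regression is identified.

The common effect 1 is fitted exactly. The additional effect between countries 1 and 2 contributes nothing to uninformative blocks. In informative blocks it contributes $\pm\varepsilon$ in every period $t\ge g$, with the same sign as the polynomial. By the first paragraph, it is fitted exactly by the path with generating function

$$\frac{\varepsilon}{(1-z)^2(1+2z)}=\frac{\varepsilon}{9}\left(\frac4{1+2z}+\frac2{1-z}+\frac3{(1-z)^2}\right).$$

The coefficient of $z^\ell$ is $\varepsilon\big((-2)^{\ell+2}+3\ell+5\big)/9$. ∎
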